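\documentclass[11pt]{article}
\usepackage{latexsym, amsfonts, amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Bounded multipliers and second-order necessary conditions for parabolic
control problems with a mixed pointwise constraint: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} {\small We give a short proof of a theorem of Khanh
and Kien on bounded Lagrange multipliers and first and second-order necessary
conditions. The theorem concerns distributed control of a semilinear parabolic
equation under one constraint $g(x,t,y,u)\le 0$, with twice differentiable data
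and with $1/g_u$ bounded along the optimal pair. We define the multipliers by a
linear equation and test optimality along an explicit curve of feasible pairs.
Only a linear parabolic equation and Taylor's formula are needed. For merely
measurable diffusion coefficients, the space $H^2\cap H^1_0$ in the original
statement must be read as the domain of the elliptic operator, as an example
shows. We also shorten the proof of H\"older continuity of solutions and
multipliers, which assumes more regular data and uniformly positive $L_{uu}$
and $g_u$, where $L$ is the cost integrand.}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^N$ be a bounded domain with boundary $\Gamma$, let
$T>0$ and put $Q=\Omega\times(0,T)$. We study the following problem for a
bounded control $u$ and a bounded state $y$:
\begin{align}
&J(y,u):=\int_Q L(x,t,y(x,t),u(x,t))\,dxdt\to\inf \label{P1}\\
&{\rm s.t.}\notag\\
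&y_t+Ay+f(y)=u\quad\text{in } Q,\label{P2}\\
&y=0\quad\text{on }\Gamma\times(0,T),\qquad y(0)=y_0\quad\text{in }\Omega,
\label{P3}\\
&g(x,t,y(x,t),u(x,t))\le 0\quad\text{for a.a. }(x,t)\in Q.\label{P4}
\end{align}
Here $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$, the operator
$Ay=-\sum_{i,j=1}^N D_j(a_{ij}(x)D_iy)$ is symmetric and uniformly elliptic,
and $f,L,g$ are twice differentiable in $(y,u)$. The precise assumptions are
$(H1)$--$(H3)$ below.

Since \eqref{P4} is an inequality in $L^\infty(Q)$, general optimization theory
provides its multiplier only as a finitely additive measure. R\"osch and
Tr\"oltzsch \cite{Rosch1,Rosch2} found conditions under which multipliers of
mixed constraints are functions. For \eqref{P1}--\eqref{P4}, the main theorem
of Khanh and Kien \cite[Theorem 3.1]{KK} says that a local solution along which
$1/g_u$ is bounded has bounded multipliers, and that these satisfy the KKT
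system and the second-order necessary condition.

The proof in \cite{KK} verifies Robinson's constraint qualification and applies
the abstract first and second-order multiplier rules
\cite[Theorems 3.9 and 3.45]{BS}, which rest on metric regularity and convex
duality. This produces three functionals, one of them in $L^\infty(Q)^*$, which
are then identified with functions. Pointwise complementarity is taken from
P\'ales and Zeidan \cite{PZ}. The later papers \cite{KK2}, on additional
control bounds, and \cite{Khanh}, on an infinite horizon, also pass through
abstract multiplier rules. A second known approach takes the value of the
constraint as a new control. For constraints on $\lambda u+y$, see Meyer and
Tr\"oltzsch \cite{MT} and also \cite{MPT,NT}. Applied to
\eqref{P1}--\eqref{P4}, it would require inverting the nonlinear map
$u\mapsto g(\cdot,\cdot,y_u,u)$, where $y_u$ is the state of $u$, and expanding
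the inverse to second order.

Our proof uses neither a multiplier rule nor an inverse function theorem, and
it never solves a nonlinear equation. It rests on three observations.
\begin{itemize}
\item The adjoint equation and the stationarity condition already determine the
multipliers, and their solution is bounded. So they can serve as a definition.
\item The state equation can be read as a formula for $u$. We perturb the state
by a quadratic polynomial in a parameter $s$ and let \eqref{P2} define the
control.
\item The remaining constraint is an inequality. A margin of order
$\epsilon s^2$ absorbs its Taylor remainder, so the perturbed pair is feasible
as it stands.
\end{itemize}
One expansion of $J$ along this curve then yields the sign of the multiplier,
complementarity and the second-order condition.

The separate ingredients have precedents. The elimination in Lemma
\ref{Lemma-system} and equation \eqref{Adjoint} occur in \cite{KK}, where they
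serve to check the constraint qualification and to identify the abstract
multipliers. They are the linearized form of the substitution in
\cite{MT,MPT,NT}. Variations along parabolas are classical, see Ben-Tal and
Zowe \cite{BZ}. Expressing a distributed control through the state is common
for state-constrained problems, see for instance \cite{BrS}. Our contribution
is to combine these devices so that the abstract theory is no longer needed.

One point in the statement of \cite[Theorem 3.1]{KK} needs a correction. It
allows $a_{ij}\in L^\infty(\Omega)$, but treats $H^2(\Omega)\cap H^1_0(\Omega)$
as the domain of $A$. For discontinuous coefficients the asserted
$H^2$-regularity of the adjoint state can fail (Example \ref{Example}). We keep
$a_{ij}\in L^\infty(\Omega)$ and work with the actual domain of $A$. This gives
the theorem exactly as printed whenever the two spaces agree, in particular for
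Lipschitz coefficients on the $C^2$ domains of \cite{KK}.

Section 2 treats the linear equation. Section 3 proves the main theorem and
shows that its critical cone equals the one used for sufficient conditions in
\cite{KK}. Section 4 gives a short proof of the H\"older continuity theorem of
\cite{KK}, under the stronger hypotheses stated there.

\section{Auxiliary facts}

\subsection{Function spaces and the state equation}

We write $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. The scalar product of $H$ is
$(\cdot,\cdot)$, and $\|\cdot\|_r$ is the norm of $L^r(Q)$. The data of the
state equation are subject to two assumptions.

\medskip
\noindent $(H1)$ $a_{ij}=a_{ji}\in L^\infty(\Omega)$, and for some $\alpha>0$
we have $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\alpha|\xi|^2$ for all
$\xi\in\mathbb{R}^N$ and a.a. $x\in\Omega$.

\medskip
\noindent $(H2)$ $f\in C^2(\mathbb{R})$.

\medskip
Let $D=\{y\in V: Ay\in H\}$. With this domain, $A=A^*$ is a positive
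self-adjoint operator in $H$ with compact inverse. Hence $H$ has an orthonormal
basis of eigenfunctions $\omega_j$ of $A$, with eigenvalues $\lambda_j>0$. We
norm $D$ by $\|Ay\|_H$. If the $a_{ij}$ are Lipschitz and $\Omega$ is of class
$C^{1,1}$ or convex, then $D=H^2(\Omega)\cap H^1_0(\Omega)$ with equivalent
norms \cite[Theorems 2.2.2.3 and 3.2.1.2]{Grisvard}. Put
\begin{align*}
&W=W^{1,2}(0,T;D,H)=\{y\in L^2(0,T;D): y_t\in L^2(Q)\},\qquad
\|y\|_W^2=\|y_t\|_2^2+\|Ay\|_2^2,\\
&Y=\{y\in W\cap L^\infty(Q): y_t+Ay\in L^p(0,T;H)\},\qquad U=L^\infty(Q),
\end{align*}
with $\|y\|_Y=\|y\|_W+\|y\|_\infty+\|y_t+Ay\|_{L^p(0,T;H)}$. The exponent
$p\ge2$ is fixed. Its value plays no role here, and we keep it only to match
the setting of \cite{KK}.

The feasible set $\Phi$ consists of the pairs
$(y,u)\in(W\cap L^\infty(Q))\times U$ which satisfy \eqref{P2}--\eqref{P4}. By
\eqref{P2}, $\Phi\subset Y\times U$. A feasible pair is {\it locally optimal}
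if its cost is finite and it minimizes $J$ among the feasible pairs in some
neighborhood in $Y\times U$. This includes local minimizers with respect to the
$L^\infty$-norm of the control.

\subsection{The linear equation}

The next lemma is standard. We derive it from the existence of weak solutions.

\begin{lemma}\label{Lemma-linear}
Assume $(H1)$ and let $c\in L^\infty(Q)$. For every $h\in L^2(Q)$ the equation
\begin{equation}\label{Linear}
z_t+Az+cz=h,\qquad z(0)=0
\end{equation}
has exactly one solution $z\in W$, and $\|z\|_W\le C\|h\|_2$ with $C$
independent of $h$. If $h\in L^\infty(Q)$, then $z\in Y$.
\end{lemma}

\begin{proof}
By the theorem of J.-L. Lions \cite[Theorem 10.9]{Brezis}, \eqref{Linear} has a
unique weak solution $z\in L^2(0,T;V)$ with $z_t\in L^2(0,T;V^*)$. Testing with
$z$ and using Gronwall's inequality gives $\|z\|_2\le C\|h\|_2$. The
coefficients $z_j=(z,\omega_j)$ satisfy $z_j'+\lambda_jz_j=(h-cz,\omega_j)$ and
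$z_j(0)=0$, so
$$
\int_0^T\big((z_j')^2+\lambda_j^2z_j^2\big)dt+\lambda_jz_j(T)^2
=\int_0^T(h-cz,\omega_j)^2dt.
$$
Summing over $j$, we get $z\in W$ and $\|z\|_W\le\|h-cz\|_2\le C\|h\|_2$.

Now let $m=\|h\|_\infty<\infty$ and $\mu=1+\|c\|_\infty$. The function
$\zeta=\exp(-\mu t)z$ solves
$$
\zeta_t+A\zeta=\exp(-\mu t)h-(c+\mu)\zeta,\qquad \zeta(0)=0,
$$
and the right-hand side is nonpositive where $\zeta>m$. Testing with
$(\zeta-m)^+$ gives $\frac{d}{dt}\|(\zeta-m)^+\|_H^2\le0$, so $\zeta\le m$. The
same argument applies to $-\zeta$. Thus $z$ and $z_t+Az=h-cz$ are bounded, and
$z\in Y$.
\end{proof}

\section{Bounded multipliers and second-order optimality conditions}

Fix $(\bar y,\bar u)\in\Phi$, and let $\phi$ denote either $L$ or $g$. A bar
means evaluation along this pair. For example,
$\bar g_u(x,t)=g_u(x,t,\bar y(x,t),\bar u(x,t))$. The remaining assumptions are
those of \cite{KK}.

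\medskip
\noindent $(H3)$ $\phi$ is measurable in $(x,t)$ and of class $C^2$ in $(y,u)$.
For each $M>0$, its first and second derivatives in $(y,u)$ are bounded and
Lipschitz on $[-M,M]^2$, uniformly for a.a. $(x,t)\in Q$.

\medskip
\noindent $(H4)$ $1/\bar g_u\in L^\infty(Q)$.

\medskip
Let $X=\{(z,v)\in W\times L^2(Q): z(0)=0\}$. For a pair $d=(z,v)$ we write
$$
\phi'd=\bar\phi_yz+\bar\phi_uv,\qquad
\phi''d^2=\bar\phi_{yy}z^2+2\bar\phi_{yu}zv+\bar\phi_{uu}v^2,\qquad
Pd=z_t+Az+f'(\bar y)z-v.
$$
We omit $dxdt$ in integrals over $Q$, and we put
$c=f'(\bar y)+\bar g_y/\bar g_u\in L^\infty(Q)$.

\begin{lemma}\label{Lemma-system}
Assume $(H1)$--$(H4)$. For $h,w\in L^2(Q)$ the system
$$
Pd=h,\qquad g'd=w
$$
has exactly one solution $d\in X$, which depends continuously on $(h,w)$. If
$h$ and $w$ are bounded, then $d\in Y\times U$.
\end{lemma}

\begin{proof}
The second equation says that $v=(w-\bar g_yz)/\bar g_u$. The first then
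becomes $z_t+Az+cz=h+w/\bar g_u$, and Lemma \ref{Lemma-linear} applies.
\end{proof}

The admissible variations of the constraint form the cone
$$
\mathcal R=\{w\in L^\infty(Q):\ \bar g+sw\le0\ \text{ a.e. for some } s>0\}.
$$
Since $\bar g\le0$, the inequality then holds for all smaller $s>0$ as well.
Let $\mathcal C_0$ be the set of $d\in X\cap(Y\times U)$ such that
$$
(c_1)\ \ \int_QL'd\le0,\qquad\quad (c_2)\ \ Pd=0,\qquad\quad
(c_3)\ \ g'd\in\mathcal R.
$$
The {\it critical cone} $\mathcal C_2^*$ is the closure of $\mathcal C_0$ in
$W\times L^2(Q)$. These are the cones of \cite{KK}. There $\bar g$ is taken in
$L^\infty(Q)$, and $\mathcal R$ is written as ${\rm cone}(K_\infty-\bar g)$,
where $K_\infty$ is the set of nonpositive functions in $L^\infty(Q)$.

\begin{theorem}\label{Theorem-main}
Let $(\bar y,\bar u)\in\Phi$ be locally optimal for \eqref{P1}--\eqref{P4}, and
assume $(H1)$--$(H4)$. Then there is a unique pair
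$\varphi\in W^{1,2}(0,T;D,H)\cap L^\infty(Q)$, $e\in L^\infty(Q)$ with the
following properties:

\medskip
\noindent $(i)$ (adjoint equation)
$$
-\varphi_t+A^*\varphi+f'(\bar y)\varphi=-\bar L_y-e\bar g_y,\qquad
\varphi(T)=0;
$$
$(ii)$ (stationarity)
$$
\bar L_u-\varphi+e\bar g_u=0\quad\text{a.e. in }Q;
$$
$(iii)$ (complementarity)
$$
e\ge0\quad\text{and}\quad e\bar g=0\quad\text{a.e. in }Q;
$$
$(iv)$ (second-order condition)
$$
q(d):=\int_Q\big(L''d^2+e\,g''d^2+\varphi f''(\bar y)z^2\big)\ge0
\quad\text{for all } d=(z,v)\in\mathcal C_2^*.
$$
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{Definition of the multipliers.} Solve $(ii)$ for $e$
and substitute in $(i)$. This shows that $(i)$ and $(ii)$ together are
equivalent to
\begin{equation}\label{Adjoint}
-\varphi_t+A\varphi+c\varphi=\frac{\bar g_y}{\bar g_u}\bar L_u-\bar L_y,\qquad
\varphi(T)=0,\qquad e=\frac{\varphi-\bar L_u}{\bar g_u}.
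\end{equation}
The equation for $\varphi$ has a bounded right-hand side. By Lemma
\ref{Lemma-linear} with time reversed, it has a unique solution $\varphi\in W$,
and $\varphi$ is bounded. Hence $e$ is bounded too. This proves $(i)$, $(ii)$,
the regularity and the uniqueness.

Let $d=(z,v)\in X$. Multiply $(i)$ by $z$ and $(ii)$ by $v$, add, and integrate
by parts using $z(0)=\varphi(T)=0$. The result is
\begin{equation}\label{Duality}
\int_QL'd=-\int_Q\big(\varphi\,Pd+e\,g'd\big)\qquad\text{for all }d\in X.
\end{equation}

\noindent\textbf{Step 2.} \textit{A feasible curve.} Fix $w\in\mathcal R$ and
$\epsilon>0$. Applying Lemma \ref{Lemma-system} twice, we find $d=(z,v)$ and
then $\hat d=(\hat z,\hat v)$ in $X\cap(Y\times U)$ such that
\begin{align}
Pd&=0, & g'd&=w,\label{First}\\
P\hat d&=-f''(\bar y)z^2, & g'\hat d&=-g''d^2-\epsilon.\label{Second}
\end{align}
For $s>0$ define
$$
y_s=\bar y+sz+\frac{s^2}{2}\hat z,\qquad u_s=(y_s)_t+Ay_s+f(y_s).
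$$
This pair satisfies \eqref{P2} and \eqref{P3} by construction. Below,
$s\to0^+$ with $w$ and $\epsilon$ fixed, and remainders of functions are
measured in $L^\infty(Q)$. The equations for $\bar y$, $z$ and $\hat z$ give
$u_s=\bar u+sv+\frac{s^2}{2}\hat v+r_s$, where
$$
r_s=f(y_s)-f(\bar y)-sf'(\bar y)z
-\frac{s^2}{2}\big(f'(\bar y)\hat z+f''(\bar y)z^2\big).
$$
Since $\bar y,z,\hat z$ are bounded and $f''$ is uniformly continuous on
bounded sets, Taylor's formula gives $r_s=o(s^2)$. Therefore
$(y_s,u_s)\to(\bar y,\bar u)$ in $Y\times U$, and
$$
(y_s,u_s)=(\bar y,\bar u)+sd+\frac{s^2}{2}\hat d+o(s^2).
$$
By $(H3)$ and Taylor's formula again,
\begin{equation}\label{Taylor}
\phi(\cdot,\cdot,y_s,u_s)=\bar\phi+s\,\phi'd
+\frac{s^2}{2}\big(\phi'\hat d+\phi''d^2\big)+o(s^2),\qquad \phi\in\{L,g\}.
\end{equation}
For $\phi=g$, equations \eqref{First} and \eqref{Second} turn this into
$$
g(\cdot,\cdot,y_s,u_s)=(\bar g+sw)-\frac{\epsilon s^2}{2}+o(s^2).
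$$
For small $s$ the right-hand side is nonpositive a.e., because
$w\in\mathcal R$. Thus $(y_s,u_s)\in\Phi$.

\medskip
\noindent\textbf{Step 3.} \textit{The cost along the curve.} Integrate
\eqref{Taylor} with $\phi=L$, and compute $\int_QL'd$ and $\int_QL'\hat d$ from
\eqref{Duality}--\eqref{Second}. Local optimality gives, for small $s$,
\begin{equation}\label{Key}
0\le J(y_s,u_s)-J(\bar y,\bar u)
=-s\int_Qew+\frac{s^2}{2}\Big(q(d)+\epsilon\int_Qe\Big)+o(s^2).
\end{equation}

The term of order $s$ shows that $\int_Qew\le0$ for every $w\in\mathcal R$. The
choice $w=\min\{e,0\}$ gives $e\ge0$. For $w=\min\{1,-\bar g\}\in\mathcal R$
the integrand $ew$ is then nonnegative, so it vanishes a.e. Hence $e\bar g=0$,
and $(iii)$ is proved.

Finally, let $d\in\mathcal C_0$. Then $d$ is the solution of \eqref{First} for
$w=g'd\in\mathcal R$, and $-\int_Qew=\int_QL'd\le0$ by \eqref{Duality} and
$(c_1)$. So \eqref{Key} yields $q(d)+\epsilon\int_Qe\ge0$. Since $\epsilon>0$
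is arbitrary, $q(d)\ge0$. The form $q$ has bounded coefficients, so it is
continuous on $L^2(Q)\times L^2(Q)$, and the inequality extends to
$\mathcal C_2^*$. This proves $(iv)$.
\end{proof}

\begin{remark}{\rm
In \cite{KK} it is also assumed that $N\in\{2,3\}$, $p>4/(4-N)$, $\Gamma$ is of
class $C^2$, $f(0)=0$, $f'$ is bounded below and $f''$ is locally Lipschitz.
None of this was used above. The proof does use that the control acts on all of
$Q$, since this is what allows \eqref{P2} to define $u_s$.}
\end{remark}

The rest of this section contains two complements to Theorem
\ref{Theorem-main}. The sufficient condition \cite[Theorem 3.2]{KK}, which we
do not reprove, is stated on the cone
$$
\mathcal C_2=\Big\{d\in X:\ \int_QL'd\le0,\quad Pd=0,\quad
g'd\le0\ \text{ a.e. on }\{\bar g=0\}\Big\}.
$$
It is introduced there as an enlargement of $\mathcal C_2^*$. A truncation
familiar from box constraints (see \cite[Section 4.10]{Troltzsch}) shows that
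the two cones are equal.

\begin{proposition}
Under the assumptions of Theorem \ref{Theorem-main},
$\mathcal C_2^*=\mathcal C_2$. In particular, $(iv)$ holds on $\mathcal C_2$.
\end{proposition}

\begin{proof}
The cone $\mathcal C_2$ is closed and contains $\mathcal C_0$, so it contains
$\mathcal C_2^*$. Conversely, let $d\in\mathcal C_2$ and $w=g'd$. We have
$ew\le0$ by $(iii)$ and $\int_Qew\ge0$ by \eqref{Duality}. Hence $ew=0$ a.e.
For $k\in\mathbb{N}$, put $w_k=w$ where $|w|\le k$ and $\bar g+w/k\le0$, and
$w_k=0$ elsewhere. Then $w_k\in\mathcal R$ and $ew_k=0$. At almost every point
$w_k=w$ for large $k$, so $w_k\to w$ in $L^2(Q)$ by dominated convergence. Let
$d_k\in X$ solve $Pd_k=0$, $g'd_k=w_k$. By Lemma \ref{Lemma-system} and
\eqref{Duality}, $d_k\in\mathcal C_0$ and $d_k\to d$ in $W\times L^2(Q)$.
\end{proof}

The following example shows that, under $(H1)$ alone, $D$ cannot be replaced by
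$H^2(\Omega)\cap H^1_0(\Omega)$ in Theorem \ref{Theorem-main}.

\begin{example}\label{Example}{\rm
Let $N\in\{2,3\}$, $\Omega=\{|x|<2\}$ and $B=\{|x|<1\}$. Take
$a_{ij}=\delta_{ij}$ in $B$ and $a_{ij}=2\delta_{ij}$ outside $B$, and let
$f=0$, $y_0=0$, $L=-y$, $g=u$. All hypotheses of \cite[Theorem 3.1]{KK} hold.
Feasible states are nonpositive by the maximum principle, so $(0,0)$ is
optimal. Condition $(i)$ reads $-\varphi_t+A\varphi=1$, $\varphi(T)=0$, whence
$$
A\varphi(T-\tau)=1-\exp(-\tau A)1,\qquad 0<\tau<T.
$$
If $\psi\in D\cap H^2(\Omega)$, then neither the normal derivative nor the flux
of $\psi$ jumps across $\partial B$. So $\partial_\nu\psi=2\partial_\nu\psi$
there, which gives $\partial_\nu\psi=0$ and $\int_BA\psi\,dx=0$. Consequently
$\varphi\in L^2(0,T;H^2(\Omega))$ would imply
$$
\sum_j\exp(-\lambda_j\tau)\,(1,\omega_j)(\chi_B,\omega_j)=|B|
\quad\text{for a.a. }\tau\in(0,T).
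$$
This is impossible, because the left-hand side is analytic on $(0,\infty)$ and
tends to $0$ as $\tau\to\infty$.}
\end{example}

\section{H\"older continuity of solutions and multipliers}

We now replace $(H3)$ and $(H4)$ by the following conditions, both of which are
contained in the hypotheses of \cite[Theorem 4.1]{KK}.

\medskip
\noindent $(H3')$ Each $\phi\in\{L,g\}$ is of class $C^2$ in $(y,u)$, and
$\phi,\phi_y,\phi_u$ are Lipschitz on $Q\times[-M,M]^2$ for every $M>0$.

\medskip
\noindent $(H4')$ For some $\gamma>0$ we have $L_{uu}\ge\gamma$ and
$g_u\ge\gamma$ on $Q\times\mathbb{R}^2$.

\medskip
The boundary $\Gamma$ has {\it positive geometric density} if there are
$\theta,r_0>0$ such that $|B(x,r)\setminus\Omega|\ge\theta|B(x,r)|$ whenever
$x\in\Gamma$ and $0<r\le r_0$. As in \cite{KK}, we use the De Giorgi--Nash
theorem up to the boundary \cite[Chapter III, Theorem 10.1]{LSU}, in the
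following form. {\it Assume $(H1)$ and let $\Gamma$ have positive geometric
density. Suppose that $z\in W\cap L^\infty(Q)$, that $z_t+Az\in L^\infty(Q)$,
and that $z(0)$ is H\"older continuous on $\overline\Omega$ and vanishes on
$\Gamma$. Then $z$ is H\"older continuous on $\overline Q$.}

\begin{theorem}\label{Theorem-Holder}
Assume $(H1)$, $(H2)$, $(H3')$ and $(H4')$. Let $\Gamma$ have positive
geometric density, and let $y_0$ be H\"older continuous on $\overline\Omega$
and vanish on $\Gamma$. If $(\bar y,\bar u)\in\Phi$,
$\varphi\in W\cap L^\infty(Q)$ and $e\in L^\infty(Q)$ satisfy $(i)$--$(iii)$ of
Theorem \ref{Theorem-main}, then $\bar y$, $\bar u$, $\varphi$ and $e$ have
H\"older continuous representatives on $\overline Q$.
\end{theorem}

\begin{proof}
By \eqref{P2} and $(i)$, the quoted theorem applies to $\bar y$ and to
$\varphi(T-\cdot)$. So $\bar y,\varphi\in C^{0,\beta}(\overline Q)$ for some
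$\beta\in(0,1)$. For $\xi=(x,t)\in Q$ and $u\in\mathbb{R}$ define
$$
\Psi(\xi,u)=\max\big\{g(\xi,\bar y(\xi),u),\ 
L_u(\xi,\bar y(\xi),u)-\varphi(\xi)\big\}.
$$
By $(H3')$, $\Psi$ is $\beta$-H\"older in $\xi$, uniformly for
$|u|\le\|\bar u\|_\infty$. By $(H4')$, $\Psi(\xi,u)-\gamma u$ is nondecreasing
in $u$. At $u=\bar u(\xi)$ the two entries of the maximum are $\bar g$ and
$-e\bar g_u$, by $(ii)$. By \eqref{P4} and $(iii)$, both are nonpositive and
one of them is zero. Hence there is a set $E\subset Q$ of full measure on which
$\Psi(\xi,\bar u(\xi))=0$ and $|\bar u(\xi)|\le\|\bar u\|_\infty$. For
$\xi_1,\xi_2\in E$ we obtain
\begin{align*}
\gamma|\bar u(\xi_1)-\bar u(\xi_2)|
&\le|\Psi(\xi_1,\bar u(\xi_1))-\Psi(\xi_1,\bar u(\xi_2))|\\
&=|\Psi(\xi_2,\bar u(\xi_2))-\Psi(\xi_1,\bar u(\xi_2))|
\le C|\xi_1-\xi_2|^\beta.
\end{align*}
Since $E$ is dense in $\overline Q$, the function $\bar u$ has a representative
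in $C^{0,\beta}(\overline Q)$. By $(H3')$ and $(H4')$, so does
$e=(\varphi-\bar L_u)/\bar g_u$.
\end{proof}

\begin{remark}{\rm
Theorem \ref{Theorem-Holder} contains \cite[Theorem 4.1]{KK}, where $N\le3$,
$\Omega$ is convex or of class $C^{1,1}$, and
$y_0\in H^2(\Omega)\cap H^1_0(\Omega)$. Indeed, such a domain is Lipschitz, so
$\Gamma$ has positive geometric density, and $y_0$ is H\"older continuous by
the Sobolev embedding and vanishes on $\Gamma$. The proof in \cite{KK} follows
\cite{Rosch2}: it solves $g=0$ for $u$ and derives a maximum formula for
$e\bar g_u$. The function $\Psi$ is a variant of that formula, based on the
usual way of writing complementarity as one equation. It makes solving $g=0$
unnecessary.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BZ} A. Ben-Tal and J. Zowe, {\it A unified theory of first and second
order conditions for extremum problems in topological vector spaces}, Math.
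Programming Stud., 19 (1982), 39--76.

\bibitem{BS} J.F. Bonnans and A. Shapiro, {\it Perturbation Analysis of
Optimization Problems}, Springer, New York, 2000.

\bibitem{BrS} S.C. Brenner and L.-Y. Sung, {\it A new convergence analysis of
finite element methods for elliptic distributed optimal control problems with
pointwise state constraints}, SIAM J. Control Optim., 55 (2017), 2289--2304.

\bibitem{Brezis} H. Brezis, {\it Functional Analysis, Sobolev Spaces and
Partial Differential Equations}, Springer, New York, 2011.

\bibitem{Grisvard} P. Grisvard, {\it Elliptic Problems in Nonsmooth Domains},
Pitman, Boston, 1985.

\bibitem{Khanh} H. Khanh, {\it Regularity of Lagrange multipliers and
second-order optimality conditions for infinite-horizon parabolic optimal
control problems with mixed pointwise constraints}, arXiv:2612.34185 (2026).

\bibitem{KK} H. Khanh and B.T. Kien, {\it Regularity of multipliers and
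second-order optimality conditions for semilinear parabolic optimal control
problems with mixed pointwise constraints}, arXiv:2306.10295 (2023).

\bibitem{KK2} H. Khanh and B.T. Kien, {\it Regularity of multipliers and
second-order optimality conditions of KKT-type for semilinear parabolic control
problems}, arXiv:2309.01368 (2023).

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva,
{\it Linear and Quasi-linear Equations of Parabolic Type}, AMS, Providence,
1968.

\bibitem{MPT} C. Meyer, U. Pr\"ufert and F. Tr\"oltzsch, {\it On two numerical
methods for state-constrained elliptic control problems}, Optim. Methods
Softw., 22 (2007), 871--899.

\bibitem{MT} C. Meyer and F. Tr\"oltzsch, {\it On an elliptic optimal control
problem with pointwise mixed control-state constraints}, in: Recent Advances in
Optimization, Lecture Notes in Econom. and Math. Systems 563, Springer, 2006,
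187--204.

\bibitem{NT} I. Neitzel and F. Tr\"oltzsch, {\it On regularization methods for
the numerical solution of parabolic control problems with pointwise state
constraints}, ESAIM Control Optim. Calc. Var., 15 (2009), 426--453.

\bibitem{PZ} Z. P\'ales and V. Zeidan, {\it Characterization of $L^1$-closed
decomposable sets in $L^\infty$}, J. Math. Anal. Appl., 238 (1999), 491--515.

\bibitem{Rosch1} A. R\"osch and F. Tr\"oltzsch, {\it Existence of regular
Lagrange multipliers for a nonlinear elliptic optimal control problem with
pointwise control-state constraints}, SIAM J. Control Optim., 45 (2006),
548--564.

\bibitem{Rosch2} A. R\"osch and F. Tr\"oltzsch, {\it On regularity of solutions
and Lagrange multipliers of optimal control problems for semilinear equations
with mixed pointwise control-state constraints}, SIAM J. Control Optim., 46
(2007), 1098--1115.

\bibitem{Troltzsch} F. Tr\"oltzsch, {\it Optimal Control of Partial
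Differential Equations: Theory, Methods and Applications}, AMS, Providence,
2010.

\end{thebibliography}
\end{document}
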